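\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\calclayout
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}

\title[A maximum principle beyond the normal type]{Smooth control problems with solvable Euler-Lagrange constraints: a maximum principle beyond the normal type}
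\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study smooth optimal curves of Mayer problems with endpoint constraints, in which a control with values in a smoothly bounded set acts through the Euler-Lagrange equations of a Lagrangian of any order. The maximum principle of Cardin, Giannotti and Spiro requires these equations to be of normal type and contains a corrective term. We prove a maximum principle with no corrective term, assuming instead that the linearised equations can be solved forwards in time, for every force and along every curve. If the Lagrangian depends on time, we also assume backward solvability along one curve. No rank or index condition is imposed, the motion may depend nonlinearly on derivatives of the control of any order, and the costate is given by a Jacobi field. For constraints that are polynomial in the highest derivative of the control we compute, locally on an open dense set, the states which the principle compares with the optimal one, and we show that locally this set of states cannot be enlarged.
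\end{abstract}
\maketitle

\section{Introduction}
In \cite{CGS} Cardin, Giannotti and Spiro considered systems governed by the Euler-Lagrange equations of a controlled Lagrangian
$$L\left(t,q,\frac{dq}{dt},\ldots,\frac{d^rq}{dt^r},u(t)\right)$$
and obtained for them a generalised Pontryagin Maximum Principle (PMP). Their theorem needs the constraints to be {\it of normal type}, that is, reducible to a system $\dot y=g(t,y,u)$. It also contains a corrective term, which involves the increment of the cost itself. The sequel \cite{CGS2} weakens the regularity assumptions for explicit equations of higher order, which are again of normal type. Here we dispense with both the normal type and the corrective term.

Degenerate Lagrangians often fail to be of normal type. A moving holonomic constraint makes the motion depend on $\dot u$, in general quadratically, and Lagrangians of higher order bring in derivatives of $u$ of any order. A needle variation may then have a large effect, and the classical maximum condition can be false (see \cite{DL} and Sect.\ \ref{Sect9}). One has to find a substitute for the normal form and to decide with which states the optimal one may be compared.

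Our results are the following. First, if the linearised Euler-Lagrange equations are solvable forwards in time along every curve (and, when $L$ depends on $t$, backwards along one), then the nonlinear equations reduce to a smooth system driven by finitely many derivatives of the control. Second, for every such system we prove a maximum principle with endpoint constraints. It has a single smooth costate, even when the control runs along the boundary of the control set. Third, for polynomial dependence on the highest derivative of the control, we give a finite algorithm which finds exactly, near the points of an open dense set, the states tested by optimality.

Let us indicate the closest earlier work. Maximum principles for implicit systems are known for causal systems of low index \cite{RV}, for arbitrary index under constant rank hypotheses \cite{KM}, and in a weak form, supplemented by a Weierstrass condition, under constraint qualifications \cite{LY}. For systems that are affine in $\dot u$, Bressan and Rampazzo \cite{BR1,BR2} obtained necessary conditions by passing to a quotient, and Aronna, Motta and Rampazzo \cite{AMR} proved Lie bracket conditions without rank assumptions. Gurman \cite{Gu} reduces systems with unbounded velocities by means of first integrals of a limit system. Our principle needs neither affine dependence, nor a quotient, nor a constraint qualification for the control set. Unlike most of those works, and like \cite{CGS}, it deals only with smooth data and smooth optimal curves. For constraints of normal type it amounts to the classical PMP, so its new content lies outside that class.

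Several of our tools are borrowed. The rules for enlarging a family of vector fields in Sect.\ \ref{Sect6} are those of the Lie saturate of Jurdjevic and Kupka \cite{JK}, and their use for fast motions follows Gurman's idea. The separation argument is the classical one (see e.g.\ \cite{Kr}). That solvability can replace rank conditions goes back to Campbell \cite{Ca} and Campbell and Gear \cite{CG}; what we add is that, for variational equations, one-sided existence suffices and uniqueness need not be assumed. The identification of adjoint and variational equations for Hamiltonian control systems is the subject of \cite{CvS}.

Sect.\ \ref{Sect2} gives an informal account of the method and of the results. Notation and the class of problems are fixed in Sect.\ \ref{Sect3} and Sect.\ \ref{Sect4}. The reduction of the constraints is proved in Sect.\ \ref{Sect5}. The variations are constructed in Sect.\ \ref{Sect6}, the maximum principle is proved in Sect.\ \ref{Sect7} and its sharpness in Sect.\ \ref{Sect8}. Examples are discussed in Sect.\ \ref{Sect9}.

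\section{An overview of the method and of the results}\label{Sect2}

\subsection{The principle for constraints of normal type}\label{Sect21}
Let $(q_o,u_o)$ be optimal for a terminal cost $C$ and put $\cP(\omega)=-L(j^r_\tau q_o,\omega)$. For constraints of normal type, \cite[Thm.\ 7.5]{CGS} states that every needle variation at the time $\tau$, with value $\omega$ and width $\ve$, satisfies
\begin{equation}\label{old}
\cP(\omega)-\cR\le \cP(u_o(\tau)),
\end{equation}
where $\cR$ is the corrective term. If $\Delta C$ is the increment of the cost, the homotopy formula \cite[Cor.\ 6.5]{CGS} and the computation in the proof of that theorem give
\begin{equation}\label{corr}
\cR=\cP(\omega)-\cP(u_o(\tau))+\liminf_{\ve\to0^+}\frac{\Delta C}{\ve}.
\end{equation}
The normal type serves to ensure that a needle of width $\ve$ displaces the solution by $O(\ve)$. This is what fails in our setting.

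\subsection{The plan of the proof}
We proceed in three steps.
\begin{itemize}
\item[(a)] The self-adjointness of the linearised equations shows that the number of degrees of freedom can only grow with time. Splicing curves together, we find that it is constant. This yields a smooth manifold of states, whatever the rank of the Hessian of $L$.
\item[(b)] On this manifold we single out the vector fields whose flows the system can follow approximately. Some can be followed in both directions and in no time. We call them {\it free}; they take the place of the vertical sides of a needle.
\item[(c)] We insert such flows in the optimal curve, after pushing the control slightly inside the control set, and we separate the resulting cone of endpoint variations.
\end{itemize}

\subsection{Main results}
Step (a) is Theorem \ref{structure}. Together with Theorem \ref{PMP} it gives the following statement, in which $\Theta$ is the Poincar\'e-Cartan form of $L$.

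\medskip
\noindent{\bf Generalised Maximum Principle.} {\it Let $L$ be a smooth controlled Lagrangian on $\bR^N$ whose Jacobi operator is forward solvable along every curve. If $L$ depends on $t$, assume also backward solvability along one curve. Let the control set $K$ have smooth boundary. Then every smooth optimal curve of a Mayer problem with endpoint constraints admits a non-zero multiplier and a Jacobi field $\xi$, related by transversality conditions, such that at every interior time
$$d\Theta(\xi,X)\le0\qquad\text{for all attainable directions }X.$$}

The attainable directions are defined in Sect.\ \ref{Sect6}. At interior values of the control they include the velocity of the system at any state reached along free fields, transported back to the optimal curve. For constraints of normal type with $K$ connected, all values $\omega\in K$ are reached. One then recovers the classical inequality, and with it the value of $\cR$ (Corollary \ref{explicit} and Remark \ref{recover}).

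Theorem \ref{sharp} concerns constraints that are polynomial in the free variables. Near each point of an open dense set, a finite algorithm produces a foliation whose leaves are tested by the principle. Off the leaf of the optimal state, a running cost can be lowered at will without destroying local optimality.

\section{Preliminaries}\label{Sect3}

\subsection{Notation}
All data are of class $C^\infty$, and $I$ is an open interval containing $[0,T]$. The control set is
$$K=\{\varrho\le0\}\subset\bR^M,\qquad d\varrho\neq0\ \text{ on }\ \{\varrho=0\}.$$
It need not be convex or compact. The normal cone $N_K(u)$ is $\{0\}$ for $u\in\Int K$ and $[0,\infty)\,d\varrho(u)$ for $u\in\p K$. We write $j^k_tu$ for the $k$-jet of a curve at $t$, and $(t,u_{(0)},\ldots,u_{(k)})$ for the coordinates of the space $J^k=I\times\bR^{M(k+1)}$ of jets of controls. A {\it pair} is a smooth curve $(q,u)$ in $\bR^N\times\bR^M$.

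\subsection{Controlled Lagrangians and Jacobi operators}
Let $L(t,q_{(0)},\ldots,q_{(r)},u)$, $r\ge1$, be defined for $t\in I$ and for all values of the other arguments. The constraints are
\begin{equation}\label{EL}
E(L)(q,u):=\sum_{\beta=0}^r\Big(-\frac{d}{dt}\Big)^\beta\frac{\p L}{\p q_{(\beta)}}=0.
\end{equation}
These are the Euler-Lagrange equations of $L(\cdot,u(t))$, so that $d/dt$ acts on $u$ as well. In \cite[Sect.\ 3.2]{CGS} the control is frozen under $d/dt$. The two conventions agree if the $\p L/\p q_{(\beta)}$, $\beta\ge1$, do not depend on $u$. Theorem \ref{PMP} applies to both, and Remark \ref{frozen} adapts Theorem \ref{structure} to the second.

The {\it Jacobi operator} of a pair $(q,u)$, which need not solve \eqref{EL}, is
$$Pv=\frac{d}{d\ve}E(L)(q+\ve v,u)\Big|_{\ve=0}.$$
It has order at most $m:=2r$. The solutions of $P\xi=0$ are the {\it Jacobi fields}. The Poincar\'e-Cartan form is
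$$\Theta=L\,dt+\sum_{\beta=0}^{r-1}\ \sum_{j=0}^{r-1-\beta}\Big(-\frac d{dt}\Big)^{j}\frac{\p L}{\p q_{(\beta+1+j)}}\cdot\big(dq_{(\beta)}-q_{(\beta+1)}dt\big).$$
We identify a variation $\eta=(v,w)$ of $(q,u)$ with the field of its jets, and denote by $\p_\eta$ the corresponding derivative. The first variation formula reads
$$\p_\eta L=E(L)\cdot v+L_u\cdot w+\frac d{dt}\Theta(\eta).$$
Let $\xi$ be a variation of $q$ alone, and let $\dot\gamma$ be the velocity of the curve of jets of $(q,u)$. From $\p_\xi\p_\eta L=\p_\eta\p_\xi L$ and $\Theta(\dot\gamma)=L$ we get
\begin{equation}\label{Green}
\frac d{dt}d\Theta(\xi,\eta)=\xi\cdot\p_\eta E(L)-v\cdot P\xi-\p_\xi L_u\cdot w,\qquad d\Theta(\xi,\dot\gamma)=E(L)\cdot\xi.
\end{equation}
For $w=0$ the first identity shows that $P$ is formally self-adjoint.

\section{Constraints of finite type and generalised Mayer problems}\label{Sect4}

\begin{definition}
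A {\it model of order $k\ge0$} consists of a manifold $\cM$, a submersion $\pi:\cM\to J^k$ and vector fields $D,V_1,\ldots,V_M$ on $\cM$ which project onto
$$\frac{\p}{\p t}+\sum_{j<k}u_{(j+1)}\cdot\frac{\p}{\p u_{(j)}},\qquad \frac{\p}{\p u^1_{(k)}},\ \ldots,\ \frac{\p}{\p u^M_{(k)}}.$$
A {\it lift} of a control $u$ is a curve $e(t)$ in $\cM$ such that
\begin{equation}\label{lift}
\pi(e(t))=j^k_tu,\qquad \dot e=D(e)+\frac{d^{k+1}u^a}{dt^{k+1}}V_a(e).
\end{equation}
Differential constraints on pairs are {\it of finite type} if there are a model and a smooth map $\chi:\cM\to\bR^N$ such that, on every interval and for every smooth control, $e\mapsto\chi\circ e$ is a bijection from the lifts onto the solutions.
\end{definition}

Every system
\begin{equation}\label{state}
\dot y=g(t,y,u,\dot u,\ldots,u^{(k)}),\qquad y\in\bR^n,
\end{equation}
defines a model on $J^k\times\bR^n$, with $V_a=\p/\p u^a_{(k)}$. The constraints of normal type are the case $k=0$. An open subset of a model is again a model.

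We consider Mayer problems whose cost and whose endpoint constraints, finitely many equalities and inequalities, are smooth functions of jets of $(q,u)$ at $t=0$ and $t=T$. Let $(q_o,u_o)$ be optimal among the smooth solutions with controls in $K$, and let $e_o$ be its lift. Denote by $\cM_0$ and $\cM_T$ the fibres of $\pi$ through $e_o(0)$ and $e_o(T)$. We shall only use competitors whose control equals $u_o$ near $0$ and $T$. By \eqref{lift}, their endpoint jets are smooth functions of $(e(0),e(T))\in\cM_0\times\cM_T$. Hence $e_o$ is optimal in the following sense, which is meaningful for any model.

\begin{definition}\label{Mayer}
Let $C_0,\ldots,C_d$ be smooth functions on $\cM_0\times\cM_T$ and $0\le d'\le d$. The lift $e_o$ is {\it optimal} if it minimises $C_0(e(0),e(T))$ under the conditions
$$C_i\le0\quad(1\le i\le d'),\qquad C_i=0\quad(d'<i\le d),$$
among the lifts of smooth controls $u:[0,T]\to K$ which equal $u_o$ near $0$ and $T$.
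\end{definition}

Conditions that become redundant on $\cM_0\times\cM_T$, such as prescribed endpoint jets of $u$, are to be left out of the list.

A {\it linearised lift} of a variation $w$ of $u_o$ is a vector field $\eta$ along $e_o$ which solves the linearisation of \eqref{lift}. Thus $dt(\eta)=0$ and $\pi_*\eta=(w,\dot w,\ldots,w^{(k)})$. A {\it costate} is a smooth field of covectors $p(t)\in T^*_{e_o(t)}\cM$ for which there is a smooth function $\nu(t)\in\bR^{M*}$ with
\begin{equation}\label{costate}
p(\dot e_o)=0,\qquad \frac d{dt}\,p(\eta)=\nu\cdot w
\end{equation}
for all linearised lifts on all subintervals.

\begin{lem}\label{costatelemma}
Every covector on $T_{e_o(T)}\cM_T$ is the restriction of $p(T)$ for a unique costate $p$. Moreover $p(D)=p(V_a)=0$.
\end{lem}
\begin{proof}
Trivialise $\ker dt$ along $e_o$, writing $\eta=(y,w,\ldots,w^{(k)})$, in such a way that the $V_a$ have no $y$-component. The linearised equation is $\dot y=Ay+\sum_{j=0}^kB_jw^{(j)}$. For $p(\eta)=\psi y+\sum_{j=0}^kp_jw^{(j)}$, the second condition in \eqref{costate} is equivalent to
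$$\dot\psi=-\psi A,\qquad p_k=0,\qquad p_{j-1}=-\dot p_j-\psi B_j\ \ (1\le j\le k),\qquad \nu=\dot p_0+\psi B_0.$$
These equations and $p(\dot e_o)=0$ determine $p$ from $\psi(T)$. Finally, $p_k=0$ means $p(V_a)=0$, and then $p(D)=0$ by \eqref{lift}.
\end{proof}

\section{Solvable Euler-Lagrange constraints are of finite type}\label{Sect5}

\subsection{The statement}
A linear differential operator $P$ on $I$ is {\it forward solvable} if, for every $a\in I$ and every smooth $h$ vanishing for $t\le a$, the equation $Pv=h$ has a smooth solution vanishing for $t\le a$. {\it Backward solvability} is defined by reversing time. Uniqueness is not required.

\begin{theo}\label{structure}
Assume that
\begin{itemize}
\item[(S1)] the Jacobi operator of every pair on $I$ is forward solvable;
\item[(S2)] either $L$ does not depend on $t$, or the Jacobi operator of at least one pair is backward solvable.
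\end{itemize}
Then the constraints \eqref{EL} are of finite type. The model can be chosen as a submanifold of a space of jets of pairs, and the costates along any lift are precisely
\begin{equation}\label{Jacobi}
p=d\Theta(\xi,\cdot),\qquad\text{with}\quad\nu=-\p_\xi L_u,
\end{equation}
where $\xi$ ranges over the Jacobi fields.
\end{theo}

The hypotheses hold for Lagrangians with invertible Hessian in $q_{(r)}$. They also hold for
\begin{equation}\label{embed}
L=\mathsf p\cdot\big(\dot y-g(t,y,\phi,\ldots,\phi^{(k)})\big)+\mu\cdot(\phi-u),\qquad q=(y,\mathsf p,\phi,\mu),
\end{equation}
since the linearised equations can be solved successively for the variations of $\phi$, $y$, $\mathsf p$ and $\mu$. Thus every system \eqref{state} occurs.

\subsection{The linear theory}
In this subsection $P$ is an $N\times N$ operator of order at most $m$ with smooth coefficients, and $s=mN$. We denote by $n(t)$ the dimension of the space of germs at $t$ of smooth solutions of $Pv=0$. By cutting off the right hand side, we see that a forward solvable operator is {\it locally surjective}: $Pv=h$ has a solution on every compact interval, for every smooth $h$. The first lemma is the usual reduction of differential-algebraic equations.

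\begin{lem}\label{generic}
Let $P$ be locally surjective. Every open subinterval of $I$ contains an open interval $J$ on which $n\le s$ and
$$\|v\|_{C^{m-1}(J)}\le c\,\|Pv\|_{C^s(J)}$$
for all smooth $v$ vanishing near the left end of $J$.
\end{lem}
\begin{proof}
With $x=(v,\ldots,v^{(m-1)})$, the equation $Pv=h$ becomes a square system $\mathsf E\dot x-\mathsf Ax=f$ of size $s$, with $f=(0,\ldots,0,h)$. This system is locally surjective for arbitrary $f$. Indeed, its first $m-1$ blocks express $x$ in terms of $v$ and $f$, and the last one then has the form $Pv=\tilde h$.

Pass to a subinterval on which $\mathsf E$ has constant corank $c_0$. If $c_0>0$, row operations turn the last $c_0$ equations into $\mathsf A_2x=-f_2$, and $\mathsf A_2$ has rank $c_0$ by local surjectivity. On a smaller interval we solve these equations for $c_0$ components of $x$ and substitute. We obtain a square first order system of size $s-c_0$, whose right hand side is $f_1$ plus a first order expression in $f_2$. Taking $f_2=0$, we see that it is locally surjective.

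After at most $s$ such steps we reach
$$x=Bx'+Sf,\qquad \dot x'=Ax'+S'f,$$
where $x'$ is a (possibly empty) list of components of $x$, and $S$, $S'$ are differential operators of order at most $s$. Both claims follow on any relatively compact subinterval.
\end{proof}

\begin{prop}\label{linear}
Let $P$ be formally self-adjoint and forward solvable. Then $n(t)$ is non-decreasing and at most $s$. If $n$ is constant, the following hold.
\begin{itemize}
\item[(J1)] The solutions of $Pv=0$ on $I$ form a space of dimension $n$, and every solution on a subinterval extends to $I$.
\item[(J2)] A solution is determined by its $(m-1)$-jet at any time. The boundary form $\Omega$ of Green's identity is non-degenerate on the solutions.
\item[(J3)] If $l\ge s$ and $j^l_t(Pv)=0$, then $j^{l-s}_tv$ is the jet of a solution.
\end{itemize}
\end{prop}
\begin{proof}
Green's identity is $\frac d{dt}\Omega(v,v')=v\cdot Pv'-v'\cdot Pv$, with $\Omega$ bilinear in the $(m-1)$-jets. Let $v$ solve $Pv=0$ on $(a,b)$ and let $c\in(a,b)$.

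Suppose that $v$ vanishes near $c$. Given $h\in C_c^\infty((a,c))$, solve $Pv'=h$ with $v'=0$ near $a$. Green's identity gives $\int v\cdot h=0$. Hence $v=0$ on $(a,c)$.

Next, for any $v$, let $\varphi$ be a cut-off equal to $1$ on $(a,c]$ and to $0$ near $b$. Extend $h=P(\varphi v)$ by zero and solve $Pv'=h$ with $v'=0$ for $t\le c$. Then $\varphi v-v'$ is a solution on $(a,\sup I)$ which equals $v$ on $(a,c]$.

Thus independent germs at $t$ extend forwards, and by the first observation their germs at any later time are independent. So $n$ is non-decreasing, and $n\le s$ by Lemma \ref{generic}. If $n$ is constant, the extensions of a basis give a basis at all later times. The sheaf of solutions is then locally constant on the interval $I$, which proves (J1). In particular, for $h\in C_c^\infty(I)$ there is a unique solution $Gh$ of $Pv=h$ vanishing to the left of the support of $h$.

Let $v_1,\ldots,v_n$ be a basis of solutions. To the right of the support of $h$, the function $Gh$ is a combination of the $v_i$, and $\Omega(v_j,Gh)=\int v_j\cdot h$. These $n$ integrals can be prescribed arbitrarily. Hence the constant matrix $\Omega(v_j,v_i)$ is invertible, and (J2) follows.

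For any smooth $v$ define functions $c_i(t)$ and a differential operator $Q$ of order at most $m-1$ by
$$\Omega(v_j,v)=\sum_ic_i\,\Omega(v_j,v_i),\qquad Qv=v-\sum_ic_iv_i.$$
Then $Q$ annihilates all local solutions, and the $\dot c_i$ are linear combinations of the components of $Pv$ with smooth coefficients. The linear map $R=QG$ does not increase supports, since $Gh$ is a solution wherever $h$ vanishes. By Peetre's theorem \cite{Pe}, such a map $C_c^\infty\to C^\infty$ is a differential operator with smooth coefficients, of locally finite order.

On each interval $J$ given by Lemma \ref{generic} we have $\|Rh\|_{C^0(J)}\le c\|h\|_{C^s}$ for $h\in C_c^\infty(J)$, after shrinking $J$ if necessary. So $R$ has order at most $s$ on a dense open set and, by continuity of its coefficients, everywhere. Since $GPv=v$ for compactly supported $v$, we have $Q=RP$. That is,
$$v=\sum_ic_iv_i+R(Pv)\qquad\text{for all smooth }v.$$
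If $j^l_t(Pv)=0$, then the $c_i$ are constant up to order $l+1$ at $t$, and $j^{l-s}_tR(Pv)=0$. This proves (J3).
\end{proof}

\subsection{Proof of Theorem \ref{structure}}
\ \par\smallskip
\noindent{\it Step 1. The number $n$ depends neither on $t$ nor on the pair.} By (S2) there is a pair for which $n$ is a constant $n_0$. If $L$ does not depend on $t$, take a constant pair, whose Jacobi operator has constant coefficients. Otherwise apply Proposition \ref{linear} in both time directions. Given two pairs and two times $t<t'$, there is a third pair which equals the first near $t$ and the second near $t'$. By monotonicity, $n(t)$ for the first is at most $n(t')$ for the second. Comparing any pair with the special one, at an earlier and at a later time, we get $n\equiv n_0$. Hence (J1)--(J3) hold for all pairs, with the same $n$.

\smallskip
\noindent{\it Step 2. The manifold.} Write $F=E(L)$ and put
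$$b=2m+s,\qquad l=b+1+s,\qquad k=l+m.$$
The jet $j^l_tF(q,u)$ is a smooth function of
$$z=(t,j^b_tq,j^k_tu)\qquad\text{and}\qquad\varsigma=(q_{(b+1)},\ldots,q_{(l+m)}).$$
If $j^i_tv=0$ with $i\ge m$, Taylor's formula gives, as $t'\to t$,
\begin{equation}\label{Taylor}
F(q+v,u)=F(q,u)+Pv+O\big(|t'-t|^{2(i+1-m)}\big).
\end{equation}
Since $2(b+1-m)=l+1$, the dependence on $\varsigma$ is affine:
$$j^l_tF=\cA(z)\varsigma+\cB(z).$$

At any point, the differential of $j^l_tF$ with respect to all the jet coordinates of $q$ is the map $j_t^{l+m}v\mapsto j_t^l(Pv)$. It is onto by local surjectivity, so its kernel has dimension $mN$. By (J3), the $(b+1)$-jets of the elements of this kernel are exactly those of the Jacobi fields. By (J2) they form a space of dimension $n$ and are determined by the $b$-jets. Therefore $\ker\cA(z)$ has dimension $mN-n$ for every $z$, and the first component $v_{(b+1)}$ of each of its elements vanishes.

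Define
$$\cM=\{z:\ \cB(z)\in\operatorname{Im}\cA(z)\}.$$
As $\cA$ has constant rank, there is locally a smooth surjective matrix $\Pi(z)$ with kernel $\operatorname{Im}\cA(z)$, and $\cM$ is given by $\Pi\cB=0$. At a point $z\in\cM$ choose $\varsigma$ with $\cA\varsigma+\cB=0$. There $d(\Pi\cB)=\Pi\,d(\cA\varsigma+\cB)$, and the right hand side vanishes on variations of $\varsigma$. By the surjectivity just noted, $d(\Pi\cB)$ is onto already in the variables $j^b_tq$. Hence $\cM$ is a submanifold and $\pi(z)=j^k_tu$ is a submersion. The tangent spaces of its fibres consist of the $b$-jets of the Jacobi fields. Moreover, all solutions $\varsigma$ of $\cA\varsigma+\cB=0$ have the same first component $q_{(b+1)}=\Xi(z)$, and $\Xi$ is smooth on $\cM$ because $\cA$ has constant rank.

\smallskip
\noindent{\it Step 3. The vector fields.} Along $\cM$ put
$$D=\frac\p{\p t}+\sum_{j<b}q_{(j+1)}\cdot\frac\p{\p q_{(j)}}+\Xi\cdot\frac\p{\p q_{(b)}}+\sum_{j<k}u_{(j+1)}\cdot\frac\p{\p u_{(j)}},\qquad V_a=\frac\p{\p u^a_{(k)}}.$$
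We claim that these fields are tangent to $\cM$. Given $z\in\cM$ and any value $u_{(k+1)}$, take a pair with these jets at $t$ and with $j^l_tF(q,u)=0$. Solve $Pv=-F(q,u)$ near $t$. By (J3), after subtracting a Jacobi field, we may assume that $j^{b+1}_tv=0$. Then \eqref{Taylor} gives $F(q+v,u)=O(|t'-t|^{l+3})$. Hence $\Pi\cB$ vanishes to at least second order at $t$ along the curve of jets of $(q+v,u)$. The velocity of this curve at $t$ is $D+u^a_{(k+1)}V_a$, which proves the claim.

The jets of a solution of \eqref{EL} lie in $\cM$ and satisfy \eqref{lift}. Conversely, a lift is the curve of jets of a pair. This pair solves \eqref{EL}, since $F$ is a function of $z$ alone which vanishes on $\cM$. So the constraints are of finite type, with $\chi(z)=q_{(0)}$.

\smallskip
\noindent{\it Step 4. The costates.} A linearised lift is the field of jets of a variation $\eta=(v,w)$ with $\p_\eta E(L)=0$. By \eqref{Green}, formula \eqref{Jacobi} therefore defines a costate for each Jacobi field $\xi$. On the tangent spaces of the fibres, $d\Theta$ is the form $\Omega$, which is non-degenerate by (J2). By Lemma \ref{costatelemma}, all costates are obtained in this way.\hfill$\square$

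\begin{rem}
The hypotheses are necessary for the equations with an arbitrary external force. Indeed, $L-h\cdot q$, with $h$ as an additional control, has the same Jacobi operators as $L$, and every pair solves its equations for some $h$. If these equations are of finite type, the linearised lifts solve the Jacobi equation with any right hand side, in both time directions.
\end{rem}

\begin{rem}\label{frozen}
Let $F(t,j^mq,j^mu)=0$ be any system of $N$ equations, for instance the frozen equations of \cite{CGS}. It is of finite type if (S1) and (S2) hold, with $F$ in place of $L$, both for its linearisations $P$ and for their adjoints $P^*$ (with the same pair in (S2)). To see this, apply Proposition \ref{linear} and Step 1 to the self-adjoint operators $(v,v')\mapsto(P^*v',Pv)$, with $s=2mN$, and then put $v'=0$. This gives (J1), (J3) and the first part of (J2) for $P$, with a dimension that is independent of the pair by splicing. Steps 2 and 3 use nothing else, apart from local surjectivity.
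\end{rem}

\begin{rem}
Forward solvability alone does not suffice for non-variational equations. The linearisation of $u^2\dot q+q=0$ is $P=a\,\frac d{dt}+1$ with $a=u^2$. It is always forward solvable: on compact intervals $1+j\dot a+c_ja\ge\frac12$ for large $c_j$, so that all derivatives of the solutions of $(a+\ve)\dot v+v=h$ are bounded uniformly in $\ve$, by induction on their order $j$. But $n=1$ where $u\ne0$, and $n=0$ on intervals where $u\equiv0$.
\end{rem}

\section{Attainable directions and generalised needle variations}\label{Sect6}

\subsection{Attainable and free vector fields}
Fix a model and let $\cO\subset\cM$ be the open set on which $u_{(0)}\in\Int K$. The lifts in $\cO$ of controls of class $W^{k+1,1}$ are the trajectories of
\begin{equation}\label{affine}
\dot e=D(e)+f^a(t)V_a(e),\qquad f\in L^1.
\end{equation}
We use the standard fact that a trajectory on a compact interval persists, and varies continuously, under small changes of the initial point, of the duration and of $f\in L^1$.

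Let $\Sigma$ be a compact metric space. A {\it family of arcs} is a family of trajectories of \eqref{affine} in $\cO$ whose initial points, durations and inputs $f\in L^1$ depend continuously on $\theta\in\Sigma$. For continuous maps $e^-,e^+:\Sigma\to\cO$ we write $e^-\prec e^+$ if $e^+$ is a uniform limit of the endpoint maps of families of arcs starting from $e^-$. This relation is closed under uniform limits of $e^+$. It is also transitive: the inputs of a family of arcs can be applied to all nearby initial points, and concatenation is continuous in $L^1$.

\begin{definition}
A smooth vector field $X$ on $\cO$ is {\it attainable} if $e^-\prec\exp(\sigma X)(e^-)$ for all $\Sigma$ and all continuous $e^-:\Sigma\to\cO$, $\sigma:\Sigma\to[0,\infty)$ for which the right hand side is defined. It is {\it free} if $X$ and $-X$ are both attainable.

For $e\in\overline\cO$, the cone of {\it attainable directions} $\cC(e)$ consists of the vectors of $T_e\cM$ whose distance, in a chart, from the set of values at $e'$ of the attainable fields tends to $0$ as $e'\to e$ in $\cO$.
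\end{definition}

For $e\in\cO$, the cone $\cC(e)$ is the closure of the set of values at $e$ of the attainable fields. If a continuous field on $\cM$ takes its values in $\cC(e)$ for $e\in\cO$, then it does so for $e\in\overline\cO$. Since time does not decrease along arcs, $dt\ge0$ on $\cC(e)$, and free fields preserve $t$.

\begin{lem}\label{rules}\hfill
\begin{itemize}
\item[(1)] The attainable fields include $D$ and $\pm V_a$. They are closed under sums and under products with non-negative smooth functions. Hence each $\cC(e)$ is a closed convex cone.
\item[(2)] A smooth field $X$ with $X(e)\in\cC(e)$ for all $e\in\cO$ is attainable.
\item[(3)] If $\Phi$ is a flow map of a free field, defined at $e\in\cO$, then $d\Phi(\cC(e))=\cC(\Phi(e))$.
\item[(4)] The Lie bracket of two free fields is free.
\end{itemize}
\end{lem}
\begin{proof}
(1) For $D$ take $f=0$. For $\pm V_a$ take $f^a=\pm\sigma/\delta$ during a time $\delta\to0$, the other components of $f$ being zero. Multiplication by a non-negative function changes $\sigma$ into another continuous function. Sums are handled by transitivity and by the formula
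$$\exp(\sigma(X+X'))=\lim_{j\to\infty}\big(\exp(\sigma X/j)\circ\exp(\sigma X'/j)\big)^j,$$
which holds uniformly on compact families of trajectories.

(2) By (1) and a partition of unity we have the following fact.
\begin{itemize}
\item[$(*)$] If, at each point of a compact set $S\subset\cO$, a continuous field $X$ is at distance less than $\delta$ from some attainable field, then a single attainable field is at distance less than $\delta$ from $X$ on all of $S$.
\end{itemize}
Apply this to a compact neighbourhood of a given family of trajectories of $X$, and let $\delta\to0$. The flows converge uniformly by Gronwall's lemma, in which only the Lipschitz constant of $X$ is needed.

(3) By (1) we may cut off the free field, so that $\Phi$ is a diffeomorphism of $\cO$. If $X$ is attainable, then so is $\Phi_*X$, by transitivity and because $\exp(\sigma\Phi_*X)=\Phi\circ\exp(\sigma X)\circ\Phi^{-1}$. The same holds for $\Phi^{-1}$.

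(4) If $Y$ and $Y'$ are free, then (1) and (3) show that $\pm\sigma^{-1}\big(\exp(-\sigma Y)_*Y'-Y'\big)$ lie in $\cC(e)$ at $e$, for small $\sigma$. Let $\sigma\to0$ and use (2).
\end{proof}

\subsection{Generalised needle variations}
Let $e_o$ be a lift of a smooth control $u_o:[0,T]\to K$.

\begin{definition}\label{variation}
A {\it needle field} is a piecewise smooth field $\eta$ along $e_o$, with finitely many break times in $(0,T)$, which between the breaks is a linearised lift of a piecewise smooth variation $w$, and such that:
\begin{itemize}
\item[(a)] $w$ vanishes near $0$ and $T$;
\item[(b)] $d\varrho(w(t\pm))\le0$ whenever $u_o(t)\in\p K$;
\item[(c)] at each break time $\tau$ there is $X\in\cC(e_o(\tau))$ with
$$\eta(\tau+)-\eta(\tau-)=X-dt(X)\,\dot e_o(\tau).$$
\end{itemize}
\end{definition}

The needle fields form a convex cone. By (a), $\eta(0)$ and $\eta(T)$ are tangent to $\cM_0$ and $\cM_T$.

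\begin{prop}\label{needle}
Let $\eta_0,\ldots,\eta_l$ be needle fields, let $\Sigma$ be the standard $l$-simplex, and put $\eta_\theta=\sum_i\theta_i\eta_i$ for $\theta\in\Sigma$. Fix $\delta>0$. For all small $\ve>0$ there are lifts $e_\theta$ of smooth controls with values in $K$, equal to $u_o$ near $0$ and $T$, whose endpoints depend continuously on $\theta$ and satisfy, in fixed charts,
$$|e_\theta(t)-e_o(t)-\ve\eta_\theta(t)|\le\delta\ve\qquad\text{for }t=0,T.$$
\end{prop}
\begin{proof}
{\it Moving inside $K$.} Choose $[a,b]\subset(0,T)$ whose interior contains all break times and the supports of the $w_i$. Take $\rho\in C_c^\infty((0,T))$ with $\rho\ge0$ and $\rho=1$ on $[a,b]$. Add to each $\eta_i$ a small positive multiple of a linearised lift of $-\rho\,\nabla\varrho(u_o)$. This changes the endpoint values as little as we wish, so it suffices to prove the estimate for the new fields, with error $o(\ve)$. All estimates below are uniform in $\theta$.

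Now the inequalities (b) are strict on $[a,b]$. By compactness and Taylor's formula, the piecewise smooth controls $u_\theta=u_o+\ve w_\theta$ satisfy
\begin{equation}\label{inside}
\varrho(u_\theta)\le-c\ve\quad\text{on }[a,b]
\end{equation}
for some $c>0$ and all small $\ve$. Outside $[a,b]$ they take values in $K$ as well, since $u-\sigma\nabla\varrho(u)\in K$ for $u$ in a compact part of $K$ and small $\sigma\ge0$.

Start from the point $e_o(0)+\ve\eta_\theta(0)$, in a chart of $\cM_0$, and follow the lift of $u_\theta$. Up to the first break time it equals $e_o+\ve\eta_\theta+o(\ve)$.

\smallskip
{\it Crossing a break time $\tau$.} Use a chart at $e=e_o(\tau)$ which has the components of $\pi$ among its coordinates. Suppose that we have arrived at
$$e^-(\theta)=e+\ve\eta_\theta(\tau-)+o(\ve),$$
continuously in $\theta$. Let $X_i\in\cC(e)$ be the vector in (c) for $\eta_i$, or $0$ if $\eta_i$ has no break at $\tau$. Consider the broken line from $e^-(\theta)$ with successive sides $\ve\theta_0X_0,\ldots,\ve\theta_lX_l$. By (c), the $u_{(0)}$-coordinate of any of its points is
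$$u_o(\tau)+\ve\bar w+\sigma\dot u_o(\tau)+o(\ve),$$
where $\bar w$ is a convex combination of the $w_i(\tau\pm)$ and $\sigma=O(\ve)$. If $u_o(\tau)\in\p K$, then $\varrho(u_o)$ has a maximum at $\tau$, so $d\varrho(\dot u_o(\tau))=0$. Hence in all cases $\varrho\le-c\ve$ on the broken line, after decreasing $c$. For a large fixed $c'$, the compact set
$$S_\ve=\{e':\ |e'-e|\le c'\ve,\ \varrho(u_{(0)}(e'))\le-c\ve/2\}\subset\cO$$
thus contains a neighbourhood of the broken line of width proportional to $\ve$.

By the definition of $\cC(e)$ and by $(*)$, there are attainable fields $X_i^\ve$ with $|X_i^\ve-X_i|=o(1)$ on $S_\ve$. Following them for the times $\ve\theta_i$, we stay within $o(\ve)$ of the broken line, and so in $S_\ve$. By attainability and transitivity there is a family of arcs from $e^-(\theta)$ to
$$e^+(\theta)=e+\ve\big(\eta_\theta(\tau-)+X_\theta\big)+o(\ve),\qquad X_\theta=\sum_i\theta_iX_i.$$
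These arcs end at the time $\tau'=\tau+\ve\,dt(X_\theta)+o(\ve)$, and $\tau'\ge\tau$. By (c),
$$e^+(\theta)=e_o(\tau')+\ve\eta_\theta(\tau+)+o(\ve).$$
In particular $\pi(e^+(\theta))$ differs by $o(\ve)$ from the right hand $k$-jet of $u_\theta$ at $\tau'$.

Take the polynomial of degree at most $k$ which has this difference as its jet at $\tau'$. Multiply it by a fixed cut-off, equal to $1$ near $\tau$ and supported in $(a,b)$ away from the other breaks, and add the product to $u_\theta$ for $t\ge\tau'$. The correction is $o(\ve)$ in $C^{k+1}$, so by \eqref{inside} the control remains in $\Int K$. Its lift from $e^+(\theta)$ equals $e_o+\ve\eta_\theta+o(\ve)$ up to the next break time, where we repeat the construction.

\smallskip
{\it Smoothing.} For a fixed small $\ve$ we now have lifts with the required endpoints. Their controls $\tilde u_\theta$ depend continuously on $\theta$ in $W^{k+1,1}$. They are smooth outside a compact subset $S$ of $(a,b)$, and on $[a,b]$ their values lie in a compact subset of $\Int K$. Let $\varphi\in C_c^\infty((a,b))$ equal $1$ near $S$, and replace $\tilde u_\theta$ by $\tilde u_\theta+\varphi\,(\tilde u_\theta*\rho_\kappa-\tilde u_\theta)$, where $\rho_\kappa$ is a mollifier. As $\kappa\to0$ these smooth controls converge to $\tilde u_\theta$ in $W^{k+1,1}$, uniformly in $\theta$. For small $\kappa$ they take values in $K$, their lifts from the same initial points exist, and the endpoints are continuous in $\theta$ and have moved by less than $\ve^2$.
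\end{proof}

\section{The maximum principle}\label{Sect7}

\subsection{The general statement}
We denote by $d_0$ and $d_T$ the partial differentials on $\cM_0\times\cM_T$ at $(e_o(0),e_o(T))$.

\begin{theo}[Generalised Maximum Principle]\label{PMP}
Let $e_o$ be an optimal lift in a model of any order, in the sense of Definition \ref{Mayer}. Then there are a non-zero $\lambda\in\bR^{d+1}$, with $\lambda_0,\ldots,\lambda_{d'}\ge0$ and $\lambda_i=0$ for the inactive inequalities, and a costate $p$ such that:
\begin{itemize}
\item[(i)] $p(0)=d_0(\lambda\cdot C)$ on $T_{e_o(0)}\cM_0$ and $p(T)=-d_T(\lambda\cdot C)$ on $T_{e_o(T)}\cM_T$;
\item[(ii)] $\nu(t)\in N_K(u_o(t))$ for all $t\in[0,T]$;
\item[(iii)] $p(t)(X)\le0$ for all $t\in(0,T)$ and all $X\in\cC(e_o(t))$.
\end{itemize}
In particular this applies to Euler-Lagrange constraints satisfying {\rm (S1)} and {\rm (S2)}, and then $p=d\Theta(\xi,\cdot)$ and $\nu=-\p_\xi L_u$ for a Jacobi field $\xi$.
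\end{theo}
\begin{proof}
Discard the inactive inequalities and subtract a constant from $C_0$, so that $C=(C_0,\ldots,C_d)$ vanishes at the endpoints of $e_o$. Consider the convex cone
$$\cW=\big\{dC(\eta(0),\eta(T))+x\ :\ \eta\text{ a needle field},\ x\in[0,\infty)^{d'+1}\times\{0\}\big\}.$$
Suppose that $\cW=\bR^{d+1}$. Choose $\eta_i$ and $x_i$, $0\le i\le d+1$, such that the points $dC(\eta_i(0),\eta_i(T))+x_i$ are the vertices of a simplex containing $(-1,0,\ldots,0)$ in its interior. For the lifts of Proposition \ref{needle}, the continuous map
$$\theta\longmapsto\ve^{-1}C(e_\theta(0),e_\theta(T))+\sum_i\theta_ix_i$$
is as close as we wish to the affine parametrisation of this simplex, provided $\delta$ and $\ve$ are small. By Brouwer's theorem it takes the value $(-1,0,\ldots,0)$. The corresponding lift satisfies all the constraints and has cost at most $-\ve$, a contradiction.

Hence there is $\lambda\ne0$ with $\lambda\cdot\cW\ge0$, and it has the stated signs. Let $p$ be the costate with the terminal value in (i), given by Lemma \ref{costatelemma}. If $\eta$ is a needle field, with vectors $X_\tau$ at its break times, then by \eqref{costate}
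\begin{equation}\label{key}
0\le\lambda\cdot dC(\eta(0),\eta(T))=\big(d_0(\lambda\cdot C)-p(0)\big)(\eta(0))-\int_0^T\nu\cdot w\,dt-\sum_\tau p(\tau)(X_\tau).
\end{equation}
Taking $w=0$, no breaks and $\eta(0)$ arbitrary, we complete the proof of (i).

Fix $\tau\in(0,T)$. Let $\beta\ge0$ be a bump function equal to $1$ near $0$, and put $\beta_\kappa(t)=\beta((t-\tau)/\kappa)$. Let $w_0\in\bR^M$, subject to $d\varrho(w_0)<0$ at $u_o(\tau)$ if this point lies in $\p K$. For small $\kappa$, the variation $w=\beta_\kappa w_0$ satisfies (a) and (b) of Definition \ref{variation}. Letting $\kappa\to0$ in \eqref{key} divided by $\kappa$, we get $\nu(\tau)\cdot w_0\le0$. This proves (ii) on $(0,T)$, and by continuity on $[0,T]$.

Finally, let $X\in\cC(e_o(\tau))$ and write $\pi_*\big(X-dt(X)\dot e_o(\tau)\big)=(z_0,\ldots,z_k)$, omitting the zero time component. Put
$$w(t)=\beta_\kappa(t)\Big(-c\,\nabla\varrho(u_o(t))+\mathbf 1_{\{t>\tau\}}\sum_{j=0}^kz_j\frac{(t-\tau)^j}{j!}\Big).$$
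For a large fixed $c$ and all small $\kappa$, this satisfies (a) and (b), and its $k$-jet jumps by $(z_0,\ldots,z_k)$ at $\tau$. So there is a needle field with this $w$, with $\eta(0)=0$ and with the single vector $X_\tau=X$. Since $w$ is bounded uniformly in $\kappa$, the integral in \eqref{key} tends to $0$ with $\kappa$. This gives (iii). The last statement is Theorem \ref{structure}.
\end{proof}

If $p\equiv0$, then (i) gives $d(\lambda\cdot C)=0$. So $(\lambda_0,p)\neq0$ whenever the active constraints have independent differentials. If the only constraint is $e(0)=e_o(0)$, then $\lambda_0=0$ would imply $p\equiv0$ by Lemma \ref{costatelemma}, and we may take $\lambda_0=1$.

\subsection{The maximum condition in explicit form}
Lemma \ref{rules}(3) and Lemma \ref{costatelemma} turn (iii) into a maximum condition of the familiar kind.

\begin{cor}\label{leaf}
In Theorem \ref{PMP}, let $\tau\in(0,T)$ and $e=e_o(\tau)\in\cO$. Then $p(\tau)$ annihilates all free fields. Among all compositions $\Phi$ of flow maps of free fields defined at $e$, the function
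$$\cH(\Phi)=p(\tau)\big((d\Phi_e)^{-1}D(\Phi(e))\big)$$
attains its maximum, equal to $0$, at the identity.
\end{cor}

The next corollary gives a class of systems of arbitrary order for which every value of the control, and of its derivatives, is tested.

\begin{cor}\label{explicit}
Let $K$ be connected and let the model be given by \eqref{state}. Assume that, for $1\le j\le k$ and for all fixed $(t,y,u_{(0)},\ldots,u_{(j-1)})$,
\begin{equation}\label{growth}
\inf_{u_{(j+1)},\ldots,u_{(k)}}|g|=o(|u_{(j)}|)\qquad\text{as }|u_{(j)}|\to\infty.
\end{equation}
Then the $dy$-component $\psi$ of the costate in Theorem \ref{PMP} solves $\dot\psi=-\psi\,\p g/\p y$, and for all $t\in[0,T]$
$$\psi(t)\cdot g(t,y_o(t),j^k_tu_o)=\max_{\omega\in K,\ \omega_1,\ldots,\omega_k\in\bR^M}\psi(t)\cdot g(t,y_o(t),\omega,\omega_1,\ldots,\omega_k).$$
\end{cor}
\begin{proof}
The equation for $\psi$ comes from the proof of Lemma \ref{costatelemma}. The fields $\p/\p u_{(k)}$ are free. Suppose that the fields $\p/\p u_{(i)}$ are free for all $i\ge j$, where $j\ge1$. By Lemma \ref{rules}(1) and (3), for $e\in\cO$ the cone $\cC(e)$ contains
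$$\frac\p{\p t}+g(t,y,u_{(0)},\ldots,u_{(j-1)},\omega_j,\ldots,\omega_k)\cdot\frac\p{\p y}+\sum_{i<j-1}u_{(i+1)}\cdot\frac\p{\p u_{(i)}}+\omega_j\cdot\frac\p{\p u_{(j-1)}}$$
for all $\omega_j,\ldots,\omega_k$. Divide by $|\omega_j|$ and let $\omega_j\to\infty$ along a ray, choosing the other $\omega_i$ according to \eqref{growth}. By Lemma \ref{rules}(2), the fields $\p/\p u_{(j-1)}$ are free.

Thus all the $\p/\p u_{(i)}$ are free. Since $\Int K$ is connected, $\cC(e)$ contains $\pm\p/\p u_{(i)}$ and $\p/\p t+g(t,y,\omega,\omega_1,\ldots,\omega_k)\cdot\p/\p y$ for all $\omega\in K$. This holds for $e\in\cO$, and so for $e\in\overline\cO$. Now use (iii), the equality $p(D)=0$ and continuity in $t$.
\end{proof}

\begin{rem}\label{recover}
For $k=0$ the condition \eqref{growth} is empty. So Corollary \ref{explicit} covers all constraints of normal type with connected $K$, under either convention for $d/dt$. For a fixed initial state and a free endpoint, put $\cH(\omega)=\psi(\tau)\cdot g(\tau,y_o(\tau),\omega)$ with $\lambda_0=1$. The classical needle expansion gives $\Delta C/\ve\to\cH(u_o(\tau))-\cH(\omega)$. Hence \eqref{corr} becomes
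$$\cR=\cP(\omega)-\cP(u_o(\tau))+\cH(u_o(\tau))-\cH(\omega),$$
and \eqref{old} is exactly our maximum condition. Variations of the initial state are accounted for by (i). Connectedness is not needed in \cite{CGS} because there the needles may cross a convex neighbourhood of $K$.
\end{rem}

\section{Polynomial constraints and the sharpness of the principle}\label{Sect8}

\subsection{An algorithm for the free fields}
Consider a model of the form $\cM=Z\times\bR^{\bar m}$, with points $(z,\zeta)$, such that:
\begin{itemize}
\item[(P1)] $t$ and $u_{(0)}$ are functions on $Z$, and the $V_a$ are tangent to the second factor;
\item[(P2)] for each open $B\subset Z$, the fields $\p/\p\zeta$ are free in the model $B\times\bR^{\bar m}$;
\item[(P3)] the $Z$-component $F(z,\zeta)$ of $D$ is a polynomial in $\zeta$ with smooth coefficients.
\end{itemize}
This is the case for \eqref{state} when $k\ge1$ and $g$ is polynomial in $\zeta=u_{(k)}$. Further variables can be included in $\zeta$ once they are known to be free, as long as these conditions persist.

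Let $Z^\circ\subset Z$ be the set where $u_{(0)}\in\Int K$. Put $\Delta_0=0$ and define recursively
\begin{equation}\label{algorithm}
\begin{split}
\Lambda_i(z)&=\text{the largest linear subspace of the closed convex cone}\\
&\qquad\text{generated by }F(z,\bR^{\bar m})\text{ and }\Delta_i(z),\\
\Delta_{i+1}&=\Lambda_i+[\Lambda_i,\Lambda_i].
\end{split}
\end{equation}
At each step we restrict ourselves to an open dense set on which these distributions are smooth and have locally constant rank. The existence of such sets is part of the next theorem.

A lift is called {\it regular at $\tau$} if, on every interval around $\tau$, the only costate with $\nu=0$ is $p=0$. This is the usual absence of abnormal multipliers.

\begin{theo}\label{sharp}
Assume {\rm (P1)--(P3)}. On an open dense subset $Z'$ of $Z^\circ$, the algorithm \eqref{algorithm} stops after at most $\dim Z$ steps at an involutive distribution $\Delta$. Each point of $Z'$ has a foliated chart $B$ for $\Delta$ such that the following hold in the model $B\times\bR^{\bar m}$.
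\begin{itemize}
\item[(1)] A vector field is free if and only if its $Z$-component lies in $\Delta$.
\end{itemize}
Let $e_o=(z_o,\zeta_o)$ be a lift of a smooth control, $\tau$ an interior time, and $z_1\in B$ a point outside the trace of $z_o$. For a bounded smooth function $\ell$ on $B$, say that $e_o$ is {\rm $(\ell,\delta)$-optimal} if it minimises $\int_{\tau-\delta}^{\tau+\delta}\ell(z)\,dt$ among the lifts in $B\times\bR^{\bar m}$ with the same endpoints.
\begin{itemize}
\item[(2)] Suppose that $z_1$ lies on the plaque of $z_o(\tau)$ and that $e_o$ is regular at $\tau$. If $\ell$ vanishes near the trace of $z_o$ and $e_o$ is $(\ell,\delta)$-optimal for some $\delta>0$, then $\ell(z_1)\ge0$.
\item[(3)] Suppose that $z_1$ does not lie on that plaque. Then there is a neighbourhood $U$ of $z_1$ such that $e_o$ is $(\ell,\delta)$-optimal for all small $\delta$ and for every $\ell$ supported in $U$.
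\end{itemize}
\end{theo}

Thus, along regular lifts, local optimality restricts the value of the running cost at $z_1$ exactly when $z_1$ is among the states tested by Corollary \ref{leaf} in $B\times\bR^{\bar m}$.

\subsection{Proof of Theorem \ref{sharp}}
We use two facts from real algebraic geometry \cite{BCR}. A semialgebraic family of non-empty sets has a semialgebraic selection. The domain of a semialgebraic map has a finite partition into smooth semialgebraic submanifolds on each of which the map is smooth. They have the following consequence: if $c$ is a smooth map from an open set into the domain of a semialgebraic map $\Psi$, then $\Psi\circ c$ is smooth on an open dense set. Indeed, the preimages of the strata are finitely many locally closed sets which cover the domain of $c$, so the union of their interiors is dense.

Work in a chart of $Z$ on which $\Delta_i$ is smooth, and let $c(z)$ list the coefficients of $F(z,\cdot)$ and of a frame of $\Delta_i(z)$. By Carath\'eodory's theorem and the Tarski-Seidenberg theorem, the orthogonal projection onto $\Lambda_i(z)$ is a semialgebraic function of $c(z)$. So $\Lambda_i$ is a smooth distribution of locally constant rank on an open dense set, and $\Delta_{i+1}$ is one on a smaller open dense set. The ranks increase until $\Delta_{i+1}=\Lambda_i=\Delta_i=:\Delta$, and then $\Delta$ is involutive. Since $dt(F)=1$, induction shows that $dt$ vanishes on $\Delta$.

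Let $B$ be any open subset of the set so obtained. Suppose that the sections of $\Delta_i$, regarded as fields on $B\times\bR^{\bar m}$, are free. By (P2) and Lemma \ref{rules}(1) and (3), the cone $\cC(z,\zeta)$ contains every vector whose $Z$-component lies in the cone described in \eqref{algorithm}. By Lemma \ref{rules}(2) and (4), the sections of $\Lambda_i$ and of $\Delta_{i+1}$ are free. By induction and Lemma \ref{rules}(2), every field with $Z$-component in $\Delta$ is free.

The closed convex cone generated by $F(z,\bR^{\bar m})$ and $\Delta(z)$ contains no line modulo $\Delta(z)$. Hence there is a covector $\alpha(z)$, vanishing on $\Delta(z)$, such that
$$\alpha(z)\big(F(z,\zeta)\big)\ge\operatorname{dist}\big(F(z,\zeta),\Delta(z)\big)\qquad\text{for all }\zeta.$$
We can choose it as a semialgebraic function of $c(z)$, so it is smooth on an open dense set. Let $Z'$ be the set of points near which such a smooth $\alpha$ exists.

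Around $z_*\in Z'$ take a product box with coordinates $(z',z'')$, in which the plaques are the sets $z'=\text{const}$. Let $F'$ be the $z'$-component of $F$. Then $\alpha=A(z)\cdot dz'$, and $A(z)\cdot F'\ge c_0|F'|$ near $z_*$ for some $c_0>0$. Choose the box $B$ so small that, in addition, $|A(z)-A(z_*)|\le c_0/2$ on it. Then $A(z_*)\cdot F'\ge c_0|F'|/2$ on $B\times\bR^{\bar m}$. By (P1), $\dot z'=F'$ along lifts. So every lift in $B\times\bR^{\bar m}$ satisfies
\begin{equation}\label{coercive}
\frac{c_0}2\int_{t_1}^{t_2}|\dot z'|\,dt\le A(z_*)\cdot\big(z'(t_2)-z'(t_1)\big).
\end{equation}
Passing to the limit in families of arcs, and then differentiating, we get $c_0|X'|/2\le A(z_*)\cdot X'$ for the $z'$-component $X'$ of any attainable field. For a free field this forces $X'=0$, which completes the proof of (1).

By \eqref{coercive}, any lift with the same endpoints as $e_o$ on $[\tau-\delta,\tau+\delta]$ satisfies $|z'(t)-z_o'(\tau)|=O(\delta)$, with a constant independent of the lift. If $z_1'\ne z_o'(\tau)$ and $\delta$ is small, all these lifts avoid a fixed neighbourhood $U$ of $z_1$. They all have cost zero when $\ell$ is supported in $U$. This proves (3).

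For (2), add a coordinate $x_0$ to the model and replace $D$ by $D+\ell\,\p/\p x_0$. Free fields remain free, with zero $x_0$-component. Indeed, the arcs which approximate their flows have durations tending to $0$, and $\ell$ is bounded. Apply Theorem \ref{PMP} on $[\tau-\delta,\tau+\delta]$, with the final value of $x_0$ as cost, fixing the initial value of $x_0$ and both endpoints of $e_o$ in fibre coordinates.

Since $\ell$ vanishes near the curve, the costate has the form $p-\lambda_0\,dx_0$, where $p$ is a costate of the original model. By (ii) we have $\nu=0$, so $p=0$ by regularity. The endpoint constraints are independent, and hence $\lambda_0>0$. By (1), a composition $\Phi$ of flow maps of the free fields $\p/\p z''$ takes $z_o(\tau)$ to $z_1$. Corollary \ref{leaf} gives $\cH(\Phi)=-\lambda_0\ell(z_1)\le0$.\hfill$\square$

\section{Two examples and some concluding remarks}\label{Sect9}

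\subsection{A degenerate Lagrangian of second order}
Let $K\subset\bR$ be an interval. For $q=(x,\phi,\mu)\in\bR^2\times\bR\times\bR$ put
$$L=x^1\dot x^2-\frac12\ddot\phi\,|x|^2-W(x,\phi)+\mu(\phi-u).$$
If $\mathsf J$ is the anticlockwise rotation by a right angle, the constraints are
$$\phi=u,\qquad\dot x=\mathsf J\big(\ddot u\,x+\nabla_xW\big),\qquad\mu=W_\phi+\frac12\frac{d^2}{dt^2}|x|^2.$$
Their triangular form shows that (S1) and (S2) hold. In the variable $y=e^{-\dot u\mathsf J}x$ we have
$$\dot y=\mathsf J\,\nabla_y\big[W(e^{\dot u\mathsf J}y,u)\big].$$
In general these constraints are not of normal type. For $W=\phi x^1$, smoothed saw-tooth controls with slopes $\pm\pi$, converging uniformly to a non-zero constant, reverse the velocity of $y$ in the limit. For constraints of normal type the solutions would converge to that of the constant control.

The right hand side of the equation for $y$ is bounded in $\dot u$ and independent of $\ddot u$, so Corollary \ref{explicit} applies with $k=2$. As this equation is Hamiltonian, $\psi=dy^1\wedge dy^2(e^{-\dot u_o\mathsf J}\xi,\cdot)$, where $\xi$ is the $x$-component of a Jacobi field. We conclude that, along a smooth optimal curve,
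$$\nabla_xW(Rx_o,\omega)\cdot R\xi\ \le\ \nabla_xW(x_o,u_o)\cdot\xi\qquad\text{for all }\omega\in K\text{ and all rotations }R.$$

\subsection{Two problems that local tests do not distinguish}
Let $K\subset\bR^3$ be compact and connected. Let $W$ have a local minimum at $u_*\in\Int K$ which is not a global minimum on $K$. We minimise $y(T)$ subject to $y(0)=0$ and $u(0)=u_*$, under one of the constraints
\begin{equation}\label{two}
\dot y=W(u)+|\dot u|^2,\qquad\qquad\dot y=W(u)+\vartheta_{k-1}^2,\quad\vartheta_j:=\frac{d^j}{dt^j}(\dot u^3-u^1\dot u^2).
\end{equation}
Here $k\ge1$ is arbitrary, and both equations arise from Lagrangians of the form \eqref{embed}. In both problems $u\equiv u_*$ is optimal among uniformly close controls.

For the first constraint the algorithm gives $\Delta=0$. Accordingly, $u\equiv u_*$ is globally optimal for small $T$. Indeed, leaving a ball of radius $\delta$ on which $W\ge W(u_*)$ costs at least $\delta^2/T$, and the gain is $O(T)$. So the classical maximum condition over $K$ fails.

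For the second constraint, use $\vartheta_0,\ldots,\vartheta_{k-1}$ as coordinates in place of $u^3_{(1)},\ldots,u^3_{(k)}$. The descending induction in the proof of Corollary \ref{explicit} shows that $\p/\p u^1_{(j)}$ and $\p/\p u^2_{(j)}$ are free for $j\ge1$. Its last step shows that
$$\frac\p{\p u^1}\qquad\text{and}\qquad\frac\p{\p u^2}+u^1\frac\p{\p u^3}$$
are free, and so is their bracket $\p/\p u^3$. Along $u\equiv u_*$ the costate is $W(u_*)\,dt-dy$. If this control were optimal, Corollary \ref{leaf} would give $W(u_*)\le W(\omega)$ for all $\omega\in K$. Hence it is not optimal for any $T>0$.

\subsection{Concluding remarks}
Theorem \ref{PMP} uses the whole cone of attainable directions. Lemma \ref{rules} produces such directions explicitly, but we do not claim that its rules generate all of them in general. Theorem \ref{sharp} shows that they generate all free fields under (P1)--(P3), near the points of an open dense set. That theorem is local in $z$. It says nothing about jumps during which $z$ leaves the box $B$, as may happen when a lower derivative of the control, not included in $\zeta$, becomes large. A description of such jumps, and an extension of the principle to optimal curves that are not smooth, are left open.

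\end{document}
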